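# A SHORT PROOF OF WEAK AND STRONG CONVERGENCE THEOREMS FOR TWO NONEXPANSIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorems of Jhade and Saluja for a two-step iteration with parameters bounded away from 0 and 1. The two mappings are nonexpansive self-mappings of a closed convex subset of a uniformly convex Banach space and have a common fixed point. The iterates converge weakly if the dual space has the Kadec-Klee property, and strongly if Condition (B) holds or one mapping is semi-compact. In the weak case, a single elementary criterion shows both that the weak cluster points are fixed and that they coincide.

*2010 AMS Subject Classification:* 47H09, 47J25

*Keywords and phrases:* Common fixed point; nonexpansive mapping; two-step iteration; Kadec-Klee property; Condition (B).

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Banach space $E$. The mappings $S,T\colon C\to C$ are *nonexpansive*, that is, Lipschitz with constant at most 1, and $F$ is the set of their common fixed points.

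Reich [14] proved a weak convergence theorem for the Mann iteration in uniformly convex spaces with a Fréchet differentiable norm. García Falset, Kaczor, Kuczumow and Reich [4] obtained results of this kind assuming the Kadec-Klee property of $E^*$ instead. For two mappings, Khan and Fukhar-ud-din [10] considered a scheme with errors. After renaming the coefficients, it reads

$$\begin{aligned}x_{n+1}&=(1-\alpha_n)x_n+(\alpha_n-\gamma_n)Sy_n+\gamma_nu_n,\\ y_n&=(1-\beta_n)x_n+(\beta_n-\gamma_n')Tx_n+\gamma_n'v_n.\end{aligned}\tag{1.1}$$

Here $x_1\in C$, the sequences $\{u_n\},\{v_n\}\subset C$ are bounded, $0\le\gamma_n\le\alpha_n\le1$, $0\le\gamma'_n\le\beta_n\le1$, and $\sum(\gamma_n+\gamma_n')<\infty$. The case $\gamma_n=\gamma_n'=0$ was treated by Shahzad and Al-Dubiban [18].

Khan and Kim [12] extended the process of Agarwal, O'Regan and Sahu [1] to two mappings. Jhade and Saluja [6] studied that extension in the form

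$$\begin{aligned}x_{n+1}&=(1-\alpha_n)Tx_n+\alpha_nSy_n,\\ y_n&=(1-\beta_n)x_n+\beta_nTx_n,\qquad x_1\in C.\end{aligned}\tag{1.2}$$

Suppose that $E$ is uniformly convex, $F\ne\emptyset$ and $\alpha_n,\beta_n\in[\varepsilon,1-\varepsilon]$ for some $\varepsilon>0$. Theorem 3.3 of [6] asserts that (1.2) converges weakly to a point of $F$ when $E^*$ has the Kadec-Klee property. It is stated there without proof, with a reference to [17]. Theorems 3.5 and 3.7 of [6] give strong convergence under Condition (B) and under semi-compactness, respectively.

Once $x_n-Sx_n$ and $x_n-Tx_n$ are known to tend to zero, the established route to weak convergence has three parts:

- (a) Browder's demiclosedness principle [2], which places the weak cluster points in $F$;
- (b) the existence of $\lim_n\|tx_n+(1-t)p-q\|$ for $p,q\in F$ and $t\in[0,1]$, usually derived from Bruck's inequality [3];
- (c) a lemma from [4, 7] which deduces from (b) that there is only one cluster point.

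The most elementary version we know is that of Khan and Suzuki [13], as presented and extended in [11]; it concerns a single mapping. It avoids Bruck's inequality, but still proves (b) and quotes (c). For (a) it uses a uniform estimate on convex combinations of approximate fixed points, a recursively chosen subsequence, and Mazur's theorem.

Our aim is to shorten this route. We prove a one-sided criterion for a point to be a weak limit (Lemma 2.6) and use it twice. Applied to a nearest fixed point, it shows that a cluster point is fixed. Applied to two cluster points, it shows that they are equal. None of (a)–(c) is quoted. The limits in (b), the uniform estimate and the convex hull argument are not needed at all. We recover all five convergence theorems of [6].

REMARK 1.1. The theorems are known, and the tools have antecedents. Lemma 2.4 is a form of Schu's lemma [15]. Lemma 2.5 is a sequential form of Bruck's inequality; compare [13] and [11, Lemma 2]. Lemma 2.6 is a one-sided variant of (c), related to the asymptotic smoothness of Kaczor and Prus [8]. Minimizing a distance over approximate fixed points is a classical device [5, Chapter 10]. Transporting a segment along the iteration goes back to [14], and two interlaced subsequences are used for this in [11, Lemma 5]. The Cauchy estimate in Theorem 3.3 is standard; see, e.g., [9]. Our contribution is the reduction of both halves of the weak convergence proof to Lemma 2.6, which we have not seen elsewhere.

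## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $d(x,A)$ for the distance from $x$ to a set $A$.

DEFINITION 2.1. The space $E$ is *uniformly convex* if for each $\eta>0$ there is $\delta(\eta)>0$ such that $\|a\|,\|b\|\le1$ and $\|a-b\|\ge\eta$ imply $\|a+b\|\le2(1-\delta(\eta))$. The dual $E^*$ has the *Kadec-Klee property* if $f_k\rightharpoonup f$ in $E^*$ and $\|f_k\|\to\|f\|$ imply $\|f_k-f\|\to0$.

DEFINITION 2.2. An *approximate fixed point sequence* of $T$ is a bounded sequence $\{w_k\}\subset C$ with $w_k-Tw_k\to0$. The mapping $T$ is *semi-compact* if each such sequence has a norm convergent subsequence.

DEFINITION 2.3 (cf. [6, 16]). The pair $S,T$ satisfies *Condition (B)* if there is a nondecreasing function $\varphi\colon[0,\infty)\to[0,\infty)$, vanishing only at $0$, such that

$$\varphi(d(x,F))\le\max\{\|x-Sx\|,\|x-Tx\|\}\qquad(x\in C).$$

We use only textbook functional analysis. In particular, a uniformly convex space is reflexive, so bounded sequences in it and in its dual have weakly convergent subsequences.

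LEMMA 2.4. *Let $E$ be uniformly convex, $\varepsilon>0$, $t_k\in[\varepsilon,1-\varepsilon]$ and $\|a_k\|,\|b_k\|\le r_k\le M$. If $r_k-\|(1-t_k)a_k+t_kb_k\|\to0$, then $a_k-b_k\to0$.*

*Proof.* If $\|a_k-b_k\|\ge\eta>0$, then $r_k\ge\eta/2$ and, with $\delta=\delta(\eta/M)$,

$$\|(1-t_k)a_k+t_kb_k\|\le\varepsilon\|a_k+b_k\|+(1-2\varepsilon)r_k\le r_k-2\varepsilon\delta r_k\le r_k-\varepsilon\delta\eta.$$

This can hold for only finitely many $k$. ∎

LEMMA 2.5. *Let $E$ be uniformly convex, let $U_k\colon C\to C$ be nonexpansive, and let $\{a_k\},\{b_k\}\subset C$ be bounded, with $\|a_k-b_k\|-\|U_ka_k-U_kb_k\|\to0$. Fix $t\in(0,1)$ and put $z_k=(1-t)a_k+tb_k$. Then*

$$U_kz_k-(1-t)U_ka_k-tU_kb_k\to0.\tag{2.1}$$

*In particular, if $\{a_k\}$ and $\{b_k\}$ are approximate fixed point sequences of $T$, then so is $\{z_k\}$.*

*Proof.* The vectors $g_k=(U_kz_k-U_ka_k)/t$ and $h_k=(U_kb_k-U_kz_k)/(1-t)$ have norm at most $\|a_k-b_k\|$, and $tg_k+(1-t)h_k=U_kb_k-U_ka_k$. Lemma 2.4 gives $t(1-t)(g_k-h_k)\to0$, which is (2.1). For the last assertion take $U_k=T$. ∎

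The next lemma says that if $w_k\rightharpoonup p$ and $q\ne p$, then a suitable step from $q$ towards $w_k$ leads closer to $p$ for infinitely many $k$.

LEMMA 2.6. *Let $E$ be reflexive and let $E^*$ have the Kadec-Klee property. If $w_k\rightharpoonup p$ and $q\in E$ satisfies*

$$\liminf_{k\to\infty}\|(1-t)q+tw_k-p\|\ge\|q-p\|\qquad\text{for all }t\in(0,1),\tag{2.2}$$

*then $q=p$.*

*Proof.* Otherwise, translate and rescale so that $p=0$ and $\|q\|=1$. For $t=1/(j+1)$, condition (2.2) reads $\liminf_k\|jq+w_k\|\ge j+1$. After passing to a subsequence, we therefore have $\|kq+w_k\|\ge k+\frac12$ for all $k$. Choose $f_k\in E^*$ of norm one with $f_k(kq+w_k)=\|kq+w_k\|$. Then

$$f_k(w_k)\ge\tfrac12+k\,(1-f_k(q))\ge\tfrac12 .$$

Since $\{w_k\}$ is bounded, this forces $f_k(q)\to1$. Some subsequence of $\{f_k\}$ converges weakly to a functional $f$, and $f(q)=1$ gives $\|f\|=1$. By the Kadec-Klee property the subsequence converges in norm. Along it, $f_k(w_k)=(f_k-f)(w_k)+f(w_k)\to0$, a contradiction. ∎

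## 3. Main results

In this section **$E$ is uniformly convex, $F\neq\emptyset$, and $\alpha_n,\beta_n\in[\varepsilon,1-\varepsilon]$ for some $\varepsilon>0$.** Let $R$ be either $T$ or the identity $I$, and put

$$V_nx=(1-\alpha_n)Rx+\alpha_nS\big((1-\beta_n)x+\beta_nTx\big).$$

Each $V_n$ is a nonexpansive self-mapping of $C$ that fixes every point of $F$. Consider

$$x_1\in C,\qquad x_{n+1}=V_nx_n.\tag{3.1}$$

For $R=T$ this is (1.2), and for $R=I$ it is (1.1) without errors.

LEMMA 3.1. *Let $\{x_n\}$ be given by (3.1). Then $\|x_n-p\|$ is nonincreasing for each $p\in F$, and $\{x_n\}$ is an approximate fixed point sequence of both $S$ and $T$.*

*Proof.* Fix $p\in F$, and put $r_n=\|x_n-p\|$ and $y_n=(1-\beta_n)x_n+\beta_nTx_n$. The points $Tx_n$, $Rx_n$, $y_n$ and $Sy_n$ lie within $r_n$ of $p$, and

$$r_{n+1}\le(1-\alpha_n)r_n+\alpha_n\|y_n-p\|\le r_n.$$

Hence $\{r_n\}$ converges, and $0\le r_n-\|y_n-p\|\le(r_n-r_{n+1})/\varepsilon\to0$. Lemma 2.4, applied to the convex combinations $y_n-p$ and $x_{n+1}-p$, gives $x_n-Tx_n\to0$ and $Rx_n-Sy_n\to0$. Finally,

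$$\|x_n-Sx_n\|\le\|x_n-Rx_n\|+\|Rx_n-Sy_n\|+\beta_n\|Tx_n-x_n\|\to0.\qquad∎$$

THEOREM 3.2. *Under the assumptions of this section, suppose that $E^*$ has the Kadec-Klee property. Then the sequence (3.1) converges weakly to a point of $F$.*

*Proof.* The sequence is bounded and $E$ is reflexive. It suffices to show that its weak subsequential limits lie in $F$ and coincide. Let $x_{n_k}\rightharpoonup p$.

*Step 1: $p\in F$.* The closed sets $A_j=\{u\in C:\|u-Tu\|\le1/j\}$ decrease and contain $F$, so $d(p,A_j)$ increases to a finite limit $\rho$. An approximate fixed point sequence $\{z_k\}$ of $T$ eventually lies in each $A_j$, and therefore

$$\liminf_{k\to\infty}\|z_k-p\|\ge\rho.\tag{3.2}$$

The sets $D_k=\{u\in A_k:\|u-p\|\le\rho+1/k\}$ are nonempty, closed and decreasing. For any choice of $a_k,b_k\in D_k$, the midpoints $(a_k+b_k)/2$ satisfy (3.2) by Lemma 2.5. Lemma 2.4, applied to $a_k-p$ and $b_k-p$ with $r_k=\rho+1/k$, then gives $a_k-b_k\to0$. Thus $\operatorname{diam}D_k\to0$, and by completeness the sets $D_k$ have a common point $q$. It satisfies $Tq=q$ and $\|q-p\|\le\rho$.

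By Lemmas 3.1 and 2.5, the points $z_k=(1-t)q+tx_{n_k}$ satisfy (3.2) for every $t\in(0,1)$. So (2.2) holds with $w_k=x_{n_k}$, and Lemma 2.6 gives $p=q$. Hence $p\in C$ and $Tp=p$. The same argument applies to $S$.

*Step 2: uniqueness.* Suppose also that $x_{m_k}\rightharpoonup q$, where $q\in F$ by Step 1. We may assume $m_k>n_k$. The nonexpansive mapping $U_k=V_{m_k-1}\cdots V_{n_k}$ fixes $p$ and $q$ and sends $x_{n_k}$ to $x_{m_k}$. Since $\|x_n-q\|$ converges, Lemma 2.5 applies with $a_k=q$ and $b_k=x_{n_k}$. For $t\in(0,1)$ and $z_k=(1-t)q+tx_{n_k}$, it gives

$$U_kz_k-(1-t)q-tx_{m_k}\to0,$$

so $U_kz_k\rightharpoonup q$. By weak lower semicontinuity of the norm,

$$\|q-p\|\le\liminf_{k\to\infty}\|U_kz_k-p\|\le\liminf_{k\to\infty}\|z_k-p\|.$$

This is (2.2) again, so $q=p$. ∎

Strong convergence requires no assumption on $E^*$.

THEOREM 3.3. *Under the assumptions of this section, suppose that $S,T$ satisfy Condition (B), or that one of them is semi-compact. Then the sequence (3.1) converges strongly to a point of $F$.*

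*Proof.* Under Condition (B), Lemma 3.1 gives $\varphi(d(x_n,F))\to0$, and so $d(x_n,F)\to0$. Under semi-compactness, some subsequence converges in norm, and its limit lies in $F$ by Lemma 3.1 and continuity. In both cases $\inf_nd(x_n,F)=0$.

For $l,m\ge n$ and $p\in F$, Lemma 3.1 gives $\|x_l-x_m\|\le2\|x_n-p\|$. Hence $\{x_n\}$ is a Cauchy sequence. Its limit lies in $F$, again by Lemma 3.1 and continuity. ∎

The scheme with errors follows by comparison with exact orbits.

COROLLARY 3.4. *Theorems 3.2 and 3.3 remain true, under their respective hypotheses, for the sequence (1.1).*

*Proof.* Choose a closed ball of radius $M$, centred in $F$, that contains $x_1$ and all $u_n,v_n$. Its intersection with $C$ is convex and invariant under $S$ and $T$, so it contains all $x_n$ and $y_n$. With $R=I$, it follows that

$$\|x_{n+1}-V_nx_n\|\le\gamma_n\|u_n-Sy_n\|+\gamma_n'\|v_n-Tx_n\|\le2M(\gamma_n+\gamma_n').$$

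For $n>k$ put $x_n^{(k)}=V_{n-1}\cdots V_kx_k$. Nonexpansiveness gives

$$\|x_n-x_n^{(k)}\|\le\sigma_k:=2M\sum_{j\ge k}(\gamma_j+\gamma_j'),\qquad\text{and }\sigma_k\to0.$$

By Theorem 3.2 (respectively 3.3), $x_n^{(k)}$ converges weakly (respectively strongly) to some $p_k\in F$ as $n\to\infty$. Since $\|p_k-p_l\|\le\sigma_k+\sigma_l$ and $F$ is closed, $p_k$ converges to some $p\in F$, with $\|p_k-p\|\le\sigma_k$. Thus $x_n-p$ differs from $x_n^{(k)}-p_k$ by at most $2\sigma_k$ in norm. Letting $n\to\infty$ and then $k\to\infty$ completes the proof. ∎

REMARK 3.5. 1. With $R=T$, Theorem 3.2 is [6, Theorem 3.3], and Theorem 3.3 contains [6, Theorems 3.5 and 3.7]. Corollary 3.4 contains [6, Theorems 3.4 and 3.6].

2. Browder's principle holds in every uniformly convex space. Step 1 proves only the case needed here, and it is short because it reuses the Kadec-Klee criterion that Step 2 requires anyway.
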